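# A Short Proof of the Directional Differentiability of the Optimal Value Function of a Linearly Perturbed Quadratic Program

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi(c,b)$ be the optimal value of the problem $\min\{\frac12x^TDx+c^Tx : Ax\ge b\}$, where the symmetric, possibly indefinite, matrix $D$ and the matrix $A$ are fixed. Lee, Tam and Yen proved that, wherever $\varphi$ is finite, it has a directional derivative (possibly $\pm\infty$) in every direction. We give a short proof whose only external ingredient is the Minkowski–Weyl theorem. It shows that the difference quotient, after subtraction of a linear term, is monotone near zero. For directions along which $\varphi$ stays finite, we also derive their formula for the derivative, with a necessary correction to its index set.

**Mathematics Subject Classification:** 90C31; 90C20; 90C26

**Key words:** Directional differentiability, Linear perturbation, Minkowski–Weyl theorem, Nonconvex quadratic programming, Optimal value function, Semiconcavity

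## 1. Introduction

Let $D\in R^{n\times n}$ be symmetric and let $A\in R^{m\times n}$. With each $(c,b)\in R^n\times R^m$ we associate the quadratic program

$$\text{minimize}\quad f(x,c):=\tfrac12x^TDx+c^Tx\quad\text{subject to}\quad Ax\ge b. \tag{1.1}$$

Its optimal value is written $\varphi(c,b)$, with $\inf\emptyset=+\infty$, and $W$ stands for the set where $\varphi$ is finite. The main theorem of Lee, Tam and Yen ([11], Theorem 3.1) states that the limit

$$\varphi'(\bar w;z)=\lim_{t\downarrow0}\frac{\varphi(\bar w+tz)-\varphi(\bar w)}{t} \tag{1.2}$$

exists in $[-\infty,+\infty]$ for every $\bar w\in W$ and every $z\in R^n\times R^m$. No convexity, boundedness or regularity is assumed. The purpose of this note is to prove that theorem in an elementary way.

The proof in [11] uses Klatte's reduction of (1.1) to a problem over Karush–Kuhn–Tucker (KKT) pairs and his decomposition of $W$ into polyhedral cones [10]. It also uses a representation theorem for parametric linear programs [2] and Clarke's rule for minimum functions [5]. These are combined through an analysis of three cases.

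Other routes are known. Since $\varphi$ is semialgebraic, the existence of (1.2) follows at once from the Tarski–Seidenberg theorem and the monotonicity theorem (see [7]), but the work is then done inside those two theorems. Nouiehed, Pang and Razaviyayn [13] show that $\varphi$ is a difference of convex functions on $W$ when $D$ is copositive on the recession cone of the constraints; their argument rests on the piecewise quadratic structure of $\varphi$. General results on marginal functions, such as those of Janin [9] and of Bai and Ye [1], are proved under regularity and compactness hypotheses.

Our argument has two steps. First, for small $t$, every feasible point lies on an affine path of feasible points that starts at $t=0$ and has uniformly bounded slope. Second, the objective has uniformly bounded curvature along these paths, and this makes a corrected difference quotient monotone. The proof uses neither multipliers nor the existence of solutions, and it treats finite and infinite values together.

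Both steps have classical antecedents. The first is a one-parameter form of the piecewise linear behavior of the slices of a polyhedron; see Walkup and Wets [15] and Billera and Sturmfels [3]. The second is the principle that an infimum of uniformly semiconcave functions is semiconcave (see [4]). We have not found them combined for the present purpose.

Section 2 contains two lemmas. The main theorem is proved in Section 3, from the first lemma alone. Section 4 derives the formulae of [11, Theorem 3.2] and corrects one of them.

## 2. Auxiliary Results

Throughout the paper, $\bar w=(\bar c,\bar b)\in W$ and $z=(u,v)\in R^n\times R^m$ are fixed, norms are Euclidean, and

$$\Delta_t=\{x: Ax\ge\bar b+tv\},\qquad g(t)=\varphi(\bar w+tz)=\inf_{x\in\Delta_t}f(x,\bar c+tu).$$

The Minkowski–Weyl theorem ([14], Theorem 19.1) says that a nonempty polyhedral convex set can be written as $\operatorname{conv}V+K$, where $V$ is a finite set and $K$ is a finitely generated convex cone containing $0$.

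**LEMMA 2.1.** *There are $\varepsilon>0$ and $M\ge0$ with the following property. For every $s\in(0,\varepsilon)$ and every $x\in\Delta_s$, one can find $y,d\in R^n$ such that*

$$y+sd=x,\qquad \|d\|\le M,\qquad y+td\in\Delta_t\quad(\forall t\in[0,\varepsilon]).$$

*Proof.* Write the nonempty polyhedron $G=\{(x,t): 0\le t\le1,\ x\in\Delta_t\}$ as $\operatorname{conv}V+K$, and call the last coordinate the height. Heights are bounded on $G$, so every vector of $K$ has height $0$. Choose $\varepsilon>0$ such that no point of $V$ has height in $(0,\varepsilon)$, and put $M=(\operatorname{diam}V)/\varepsilon$.

The point $(x,s)$ is the sum of some $q\in K$ and a convex combination of points of $V$. As $0<s<\varepsilon$, this combination gives positive weight both to points of height $0$ and to points of height at least $\varepsilon$. Averaging the two groups separately, we see that $(x,s)$ lies on a segment in $q+\operatorname{conv}V\subset G$ with ends $(y,0)$ and $(y',r)$, where $r\ge\varepsilon$. Take $d=(y'-y)/r$. Then $\|d\|\le M$, and the segment is $\{(y+td,t):0\le t\le r\}$. □

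The rest of this section is needed only in Section 4. As in [11], for $I\subset\{1,\dots,m\}$ let $P^I(c,b)$ be the set of pairs $(x,\lambda)$ satisfying

$$Dx+c=A^T\lambda,\quad Ax\ge b,\quad\lambda\ge0,\quad \lambda_i=0\ (i\in I),\quad A_jx=b_j\ (j\notin I), \tag{2.1}$$

where $A_j$ is the $j$-th row of $A$. Put

$$\varphi^I(c,b)=\inf\{\tfrac12(c^Tx+b^T\lambda):(x,\lambda)\in P^I(c,b)\}.$$

This function is denoted by $\varphi^I_{\rm KKT}$ in [11]. The next observation is well known (compare [10] and [12, Lemma 3.1]).

**LEMMA 2.2.** *If $(x,\lambda)\in P^I(c,b)$, then $\varphi^I(c,b)=f(x,c)$. Hence $\varphi^I\ge\varphi$, and $\varphi^I$ is finite exactly where $P^I$ is nonempty.*

*Proof.* For any two pairs $(x,\lambda)$, $(x',\lambda')$ in $P^I(c,b)$, the system (2.1) gives

$$x^TDx'+c^Tx'=\lambda^TAx'=b^T\lambda.$$

Exchanging the pairs and subtracting, we get $c^Tx+b^T\lambda=c^Tx'+b^T\lambda'$. Taking the pairs equal, we get $\frac12(c^Tx+b^T\lambda)=f(x,c)$. □

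## 3. Directional Differentiability

**THEOREM 3.1.** *For every $\bar w\in W$ and every $z\in R^n\times R^m$ there are $\varepsilon>0$ and $C\ge0$ such that the function*

$$Q(t)=\frac{\varphi(\bar w+tz)-\varphi(\bar w)}{t}-Ct\ \in[-\infty,+\infty]$$

*is nonincreasing on $(0,\varepsilon)$. In particular, $\varphi'(\bar w;z)$ exists in $[-\infty,+\infty]$ and equals $\sup_{0<t<\varepsilon}Q(t)$.*

*Proof.* Take $\varepsilon$ and $M$ from Lemma 2.1, and put $C=\frac12\|D\|M^2+\|u\|M$. Let $0<s<t<\varepsilon$. Given $x\in\Delta_s$, choose $y$ and $d$ as in the lemma and expand

$$f(y+\tau d,\bar c+\tau u)=f(y,\bar c)+\beta\tau+\gamma\tau^2 .$$

Here $\gamma=\frac12d^TDd+u^Td\le C$, and $f(y,\bar c)\ge g(0)$ because $y\in\Delta_0$. Therefore

$$\frac{f(y+\tau d,\bar c+\tau u)-g(0)}{\tau}-C\tau=\frac{f(y,\bar c)-g(0)}{\tau}+\beta-(C-\gamma)\tau$$

is nonincreasing in $\tau>0$. Compare its values at $s$ and at $t$. Since $y+sd=x$ and $y+td\in\Delta_t$, we obtain

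$$\frac{f(x,\bar c+su)-g(0)}{s}-Cs\ \ge\ Q(t).$$

The infimum over $x\in\Delta_s$ gives $Q(s)\ge Q(t)$, also when $\Delta_s$ is empty. A monotone function has a one-sided limit, and $Ct\to0$ as $t\downarrow0$. □

**REMARK 3.1.** The monotonicity is only claimed along a ray and near its origin. In general $\varphi$ is not semiconcave on a neighborhood of $\bar w$, as $\min\{x: x\ge t,\ x\ge -t\}=|t|$ shows.

## 4. Formulae for the Directional Derivative

Only in this section do we use the following three standard facts.

- A linear image of a polyhedral convex set is polyhedral, and hence closed ([14], Theorem 19.3).
- If $\varphi(c,b)$ is finite, then (1.1) has a solution (Frank and Wolfe [8]).
- Every solution $x$ of (1.1) has a KKT multiplier, that is, $(x,\lambda)\in P^I(c,b)$ for some $\lambda$ and some $I$ (see [6], Section 2.8).

Let $F$ be the family of index sets $I$ for which $\varphi^I(\bar w+tz)$ is finite on some interval $0\le t\le t_I$ with $t_I>0$. Put

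$$F_0=\{I\in F:\varphi^I(\bar w)=\varphi(\bar w)\}.$$

**THEOREM 4.1.** *Let $\bar w\in W$ and $z=(u,v)\in R^n\times R^m$. Exactly one of the following cases occurs.*

(i) *$\varphi(\bar w+tz)=+\infty$ for all small $t>0$. Then $\varphi'(\bar w;z)=+\infty$.*

(ii) *$\varphi(\bar w+tz)=-\infty$ for all small $t>0$. Then $\varphi'(\bar w;z)=-\infty$.*

(iii) *$\bar w+tz\in W$ for all small $t>0$. Then $F_0\neq\emptyset$, the derivative is finite, and*

$$\varphi'(\bar w;z)=\min_{I\in F_0}(\varphi^I)'(\bar w;z). \tag{4.1}$$

*Moreover, $(\varphi^I)'(\bar w;z)=u^Tx+v^T\lambda$ for every $I\in F$ and every $(x,\lambda)\in P^I(\bar w)$.*

*Proof.* Being monotone, $Q$ is identically $+\infty$, identically $-\infty$, or finite on some interval $(0,\bar t\,]$. This gives the three cases, and the conclusions of (i) and (ii) are immediate.

Let $I\in F$ and $(x,\lambda)\in P^I(\bar w)$. Pick $(x',\lambda')\in P^I(\bar w+t_Iz)$ and put $d=(x'-x)/t_I$. The system (2.1) is linear in $(x,\lambda,c,b)$, so interpolation between the two pairs and Lemma 2.2 give

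$$\varphi^I(\bar w+tz)=f(x+td,\bar c+tu)\qquad(0\le t\le t_I). \tag{4.2}$$

The derivative of this polynomial at $0$ is $u^Tx+\lambda^TAd$. It equals $u^Tx+v^T\lambda$, since $\lambda_i=0$ for $i\in I$ and $A_jd=v_j$ for $j\notin I$. This proves the last assertion. Since $\varphi\le\varphi^I$, we also have $\varphi'(\bar w;z)\le(\varphi^I)'(\bar w;z)$ for all $I\in F_0$.

It remains to find, in case (iii), a set $I\in F_0$ giving equality. For each small $t>0$, the perturbed problem has a solution with a KKT multiplier. There are finitely many index sets, so by Lemma 2.2 a single $I$ satisfies

$$\varphi^I(\bar w+t_kz)=g(t_k) \tag{4.3}$$

along some sequence $t_k\downarrow0$. The set $\{t:P^I(\bar w+tz)\ne\emptyset\}$ is a projection of a polyhedron, hence a closed interval. It therefore contains $[0,t_1]$, and $I\in F$. By (4.2) and (4.3), $g(t_k)\to\varphi^I(\bar w)$.

Fix $x_1\in\Delta_{t_1}$. For any $x_0\in\Delta_0$, the points $x_0+(t_k/t_1)(x_1-x_0)$ belong to $\Delta_{t_k}$ and tend to $x_0$, so $\lim g(t_k)\le f(x_0,\bar c)$. Thus $\varphi^I(\bar w)\le\varphi(\bar w)$, and hence $I\in F_0$. By (4.3), the difference quotients of $\varphi$ and $\varphi^I$ agree at every $t_k$, so their limits are equal. □

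Formula (3.13) of [11] is printed with the minimum in (4.1) taken over all of $F$. In that form it can fail.

**EXAMPLE 4.1.** Minimize $-\frac12x^2+cx$ subject to $x\ge-1$ and $-x\ge-1$. Take $\bar c=\frac12$, $u=-1$ and $v=0$. Since $\varphi(c,\bar b)=-\frac12-|c|$, we have $\varphi'(\bar w;z)=1$.

For $I=\{1\}$ and $c\le1$, the system (2.1) has the solution $x=1$, $\lambda=(0,1-c)$, so $\varphi^I(c,\bar b)=c-\frac12$. Hence $I\in F$ and $(\varphi^I)'(\bar w;z)=-1$. The minimum over $F$ is therefore at most $-1$. This set $I$ does not belong to $F_0$, because $\varphi^I(\bar w)=0>-1=\varphi(\bar w)$.

The correction does not affect the existence theorem of [11]. The computation of directional derivatives in Section 4 of that paper already uses only index sets from $F_0$.

## 5. Concluding Remarks

The existence of (1.2) has been obtained from one geometric property of the constraints (Lemma 2.1) and an upper bound on the curvature of the objective. The piecewise quadratic structure of $\varphi$ enters only when a formula is wanted. The other result of [11], that $\varphi$ need not be piecewise linear-quadratic, is a separate matter and has not been considered here.

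The proof of Theorem 3.1 does not require a quadratic objective. Let $h:R^n\times R\to R$ be such that $h(x,t)-L(\|x\|^2+t^2)$ is concave for some $L\ge0$. Replace $g$ by $g(t)=\inf_{x\in\Delta_t}h(x,t)$, and suppose that $g(0)$ is finite. With $C=L(M^2+1)$, the function

$$p(\tau)=h(y+\tau d,\tau)-g(0)-C\tau^2$$

is concave and satisfies $p(0)\ge0$, for every path given by Lemma 2.1. Hence $p(\tau)/\tau$ is nonincreasing for $\tau>0$, and the rest of the proof is unchanged. So $g$ has a right derivative at $0$ in $[-\infty,+\infty]$, even if $h$ is not semialgebraic and the infima are not attained.
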